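# Hardest One-Dimensional Subproblems by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho showed that, for affine estimates of a linear functional over a closed, bounded, convex set in Gaussian white noise, under mild continuity assumptions, the minimax risk equals that of a hardest one-dimensional subproblem. We give a short proof, which treats squared error, absolute error and fixed-length confidence statements together. Each criterion defines a strictly convex norm on an estimator's bias and weight vector, and the difficulty of a subproblem is the distance from the origin to a hyperplane. One separation of convex sets then produces the minimax affine estimator.

With a supremum over subproblems in place of a maximum, the identity holds for every convex set, without continuity assumptions. For confidence statements we assume a level in $[1/2,1)$. An example shows that the theorem fails at every level in $(0,1/2)$.

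**Key Words and Phrases.** Minimax Affine Risk. Linear Functionals. Confidence Statements. Dual Norm. Separation of Convex Sets.

## 1 Introduction

An unknown object $\mathbf x$, belonging to a known nonempty convex set $\mathbf X$ in a real vector space, is seen through the measurements

$$\mathbf y=K\mathbf x+\mathbf z. \tag{1}$$

Here $K$ is a linear map into a real Hilbert space $H$, and $\mathbf z$ is white noise of level $\sigma>0$: for each $\mathbf w\in H$, the variable $\langle \mathbf w,\mathbf z\rangle$ is $N(0,\sigma^2\|\mathbf w\|^2)$. The value $L(\mathbf x)$ of an affine functional is to be estimated by an *affine* rule $\hat L=a+\langle \mathbf w,\mathbf y\rangle$, with $a\in\mathbf R$ and $\mathbf w\in H$.

Ibragimov and Has'minskii (1984) found the minimax linear risk for squared error, $K=I$ and symmetric $\mathbf X$. Donoho and Liu (1989) compared such problems with their hardest one-dimensional subproblems. The general result is Theorem 1 of Donoho (1989): for closed, bounded $\mathbf X\subset l_2$, bounded $K$ and uniformly continuous $L$, and for each of three criteria, some segment in $\mathbf X$ is as hard for affine rules as all of $\mathbf X$. Moreover, the minimax affine rule for that segment is minimax affine on $\mathbf X$. We use the numbering of the 1989 report throughout.

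Donoho's proof shows that the modulus of continuity of $L$ is attained and concave, derives an inequality from its superdifferential, and then shows that two planar curves cross. The crossing depends on the continuity, monotonicity and limiting behavior of the optimal shrinkage factor for a bounded normal mean. For two of the three criteria, the report states these properties without proof. Unbounded sets require a further passage to the limit.

The later treatments of Low (1995) and Armstrong and Kolesár (2018) also work through the modulus. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021) apply minimax theorems to pairs of parameters, and Foucart and Paouris (2023) argue from deterministic noise. These last three papers reach beyond Gaussian models, and obtain optimality up to constant factors.

The proof below gives the exact theorem without the modulus, the shrinkage factor, a minimax theorem, or an approximation of $\mathbf X$. We compute the difficulty of a segment in terms of a dual norm. A bound on all these difficulties then says that a convex set misses an open convex cone, and the coefficients of a separating hyperplane are the weights of the estimator and a bound on its bias.

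Two ingredients are borrowed. Obtaining an optimal rule by separation is the classical method of optimal recovery: see Smolyak (1965) and Bakhvalov (1971), and, for asymmetric sets, Sukharev (1986) and Magaril-Il'yaev and Osipenko (1991). The convexity of the confidence criterion is due, in the language of chance constraints, to Lubin, Bienstock and Vielma (2016). We prove the strict form that we need, using the concavity argument of their section 5.1. Our contribution is to recognize the three statistical problems as minimum norm problems, to which the classical method applies with no loss in the constant.

## 2 The Size of a Gaussian Error

The error of an affine rule is distributed as $b+sZ$, where $Z$ is standard normal and $s\ge0$. We measure it by one of

$$
m(b,s)=
\begin{cases}
(b^2+s^2)^{1/2} & \text{(root mean squared error)},\\
E|b+sZ| & \text{(mean absolute error)},\\
\min\{\chi: P(|b+sZ|\le\chi)\ge1-\alpha\} & \text{(confidence half-length)}.
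\end{cases}
$$

Except in section 6.1, we assume $0<\alpha\le 1/2$. Fix one criterion. On the Hilbert space $\mathcal E=\mathbf R\times H$, put

$$\|(b,\mathbf w)\|_m=m(b,\sigma\|\mathbf w\|).$$

**Lemma 1** *The function $\|\cdot\|_m$ is a norm on $\mathcal E$, equivalent to the Hilbert norm and nondecreasing in $|b|$. It is strictly convex: two distinct vectors of norm at most $V$ have a midpoint of norm less than $V$.*

The elementary proof is in section 7.1. Write

$$\|\xi\|_*=\sup\{\langle e,\xi\rangle:\|e\|_m\le1\},\qquad \xi\in\mathcal E,$$

for the dual norm. We use three textbook facts (Rudin, 1991, chapters 3 and 4).

- **(F1)** If $A$ and $U$ are disjoint nonempty convex sets in a normed space and $U$ is open, there are a continuous linear functional $f$ and a number $\gamma$ with $f\le\gamma$ on $A$ and $f>\gamma$ on $U$.
- **(F2)** A norm is recovered from its dual: $\|e\|_m=\sup\{\langle e,\xi\rangle:\|\xi\|_*\le1\}$.
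- **(F3)** Closed, bounded, convex subsets of a Hilbert space are weakly compact.

## 3 One-Dimensional Subproblems

The rule $\hat L=a+\langle\mathbf w,\mathbf y\rangle$ has bias $\beta(\mathbf x)=a+\langle\mathbf w,K\mathbf x\rangle-L(\mathbf x)$, and its risk at $\mathbf x$ is $\|(\beta(\mathbf x),\mathbf w)\|_m$. The *difficulty* of a nonempty set $F\subset\mathbf X$ is

$$r(F)=\inf_{a,\mathbf w}\ \sup_{\mathbf x\in F}\|(\beta(\mathbf x),\mathbf w)\|_m .$$

For the three criteria in turn, Donoho's minimax affine risks are

$$R_A^*(\sigma)=r(\mathbf X)^2,\qquad \Lambda_A^*(\sigma)=r(\mathbf X),\qquad C_{\alpha,A}^*(\sigma)=r(\mathbf X).$$

With each pair $\mathbf x_{-1},\mathbf x_1\in\mathbf X$ we associate the half-differences

$$\mathbf u=\tfrac12K(\mathbf x_1-\mathbf x_{-1}),\qquad t=\tfrac12\big(L(\mathbf x_1)-L(\mathbf x_{-1})\big),$$

so that $\frac12\big(\beta(\mathbf x_{-1})-\beta(\mathbf x_1)\big)=t-\langle\mathbf w,\mathbf u\rangle$. Changing $a$ merely translates the set $\beta(F)$. For given $\mathbf w$, the least possible value of $\sup_F|\beta|$ is therefore half the diameter of that set, namely

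$$B(\mathbf w,F)=\sup_{\mathbf x_{-1},\mathbf x_1\in F}\big(t-\langle\mathbf w,\mathbf u\rangle\big). \tag{2}$$

When finite, this value is attained by choosing $a$ to center $\beta(F)$ at zero.

**Lemma 2** *The difficulty of the segment $[\mathbf x_{-1},\mathbf x_1]$ is*

$$r([\mathbf x_{-1},\mathbf x_1])=\frac{|t|}{\|(1,\mathbf u)\|_*}, \tag{3}$$

*and at most one affine rule attains it.*

**Proof.** On the segment, (2) equals $|t-\langle\mathbf w,\mathbf u\rangle|$. Hence the difficulty is the infimum of $\|e\|_m$ over the vectors $e=(t-\langle\mathbf w,\mathbf u\rangle,\mathbf w)$. These vectors make up the hyperplane $\langle e,(1,\mathbf u)\rangle=t$, so (3) follows from the definition of the dual norm.

Two different rules have different vectors $(\beta(\mathbf x),\mathbf w)$ at every $\mathbf x$. If both attained (3), strict convexity would give their average a risk less than (3) at both endpoints. Risk is convex in $\mathbf x$, so the maximum risk of the average over the segment would be less than (3), which is impossible. ∎

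For squared error, $\|(1,\mathbf u)\|_*^2=1+\|\mathbf u\|^2/\sigma^2$, and the square of (3) is the familiar $\sigma^2t^2/(\sigma^2+\|\mathbf u\|^2)$.

## 4 Main Result

Call a segment in $\mathbf X$ *hardest* if no other segment in $\mathbf X$ has greater difficulty.

**Theorem 1** *In model (1), let $\mathbf X$ be nonempty and convex and let $L$ be affine. Use squared error, absolute error, or confidence statements with $0<\alpha\le1/2$.*

*(a) We have*

$$r(\mathbf X)=\sup_{\mathbf x_{-1},\mathbf x_1\in\mathbf X}r([\mathbf x_{-1},\mathbf x_1]),$$

*and if this value is finite, some affine rule attains it on $\mathbf X$.*

*(b) Any hardest segment has exactly one minimax affine rule. That rule is also the unique minimax affine rule for $\mathbf X$.*

*(c) If $\mathbf X$ is a closed, bounded subset of $l_2$, and $K$ and $L$ are continuous on $\mathbf X$, then a hardest segment exists. The supremum in (a) is then a finite maximum.*

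Donoho's Theorem 1 is the conjunction of (a), (b) and (c). His operator $K$ is bounded, and his requirement that $L$ be "well-defined" is uniform continuity on $\mathbf X$. His assumption of a finite modulus is not needed. The report nominally allows any $\alpha\in[0,1]$. Section 6.1 shows that the statement is false for $1/2<\alpha<1$, and disposes of the two endpoints.

The risk formulas follow as well. Let $\rho_A(\tau,\sigma)$, $\lambda_A(\tau,\sigma)$ and $\chi_{A,\alpha}(\tau,\sigma)$ be the three minimax affine risks for estimating $\theta\in[-\tau,\tau]$ from one $N(\theta,\sigma^2)$ observation. Define the modulus

$$\omega(\epsilon)=\sup\{|L(\mathbf x_1)-L(\mathbf x_{-1})|:\ \|K(\mathbf x_1-\mathbf x_{-1})\|\le\epsilon,\ \mathbf x_{\pm1}\in\mathbf X\}.$$

**Theorem 2** *For nonempty convex $\mathbf X$, affine $L$, and $0<\alpha\le1/2$,*

$$
\begin{aligned}
R_A^*(\sigma)&=\sup_{\epsilon>0}\Big(\frac{\omega(\epsilon)}{\epsilon}\Big)^2\rho_A(\epsilon/2,\sigma),\\
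\Lambda_A^*(\sigma)&=\sup_{\epsilon>0}\frac{\omega(\epsilon)}{\epsilon}\,\lambda_A(\epsilon/2,\sigma),\\
C_{\alpha,A}^*(\sigma)&=\sup_{\epsilon>0}\frac{\omega(\epsilon)}{\epsilon}\,\chi_{A,\alpha}(\epsilon/2,\sigma).
\end{aligned}
$$

These are the equalities in Donoho's Theorem 2, with the continuity assumptions removed. The lower bounds for nonlinear rules stated alongside them do not depend on Theorem 1, and we do not treat them here.

## 5 Proof of Theorem 1

Let $V$ be the supremum of the difficulties of the segments in $\mathbf X$.

**(a)** Clearly $r(\mathbf X)\ge V$. So assume $V<\infty$; we construct a rule whose maximum risk is at most $V$. In $\mathcal E\times\mathbf R$ consider

$$A=\big\{\big((1,\mathbf u),\,t\big):\mathbf x_{-1},\mathbf x_1\in\mathbf X\big\},\qquad U=\big\{(\xi,\eta):\eta>V\|\xi\|_*\big\}.$$

The set $A$ is convex, being an affine image of $\mathbf X\times\mathbf X$. The set $U$ is an open convex cone. By (3) they are disjoint.

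Take $f$ and $\gamma$ from (F1). Since $U$ is invariant under positive scaling, $\gamma\le0$ and $f\ge0$ on $U$. Since $U$ is open and $f\ne0$, in fact $f>0$ on $U$. In particular $f(0,1)>0$, so after rescaling

$$f(\xi,\eta)=\eta-\langle e,\xi\rangle\qquad\text{for some } e=(b,\mathbf w)\in\mathcal E.$$

Positivity on $U$ gives $\langle e,\xi\rangle\le V\|\xi\|_*$ for all $\xi$. By (F2),

$$\|(b,\mathbf w)\|_m\le V. \tag{4}$$

The inequality $f\le0$ on $A$ gives $t-\langle\mathbf w,\mathbf u\rangle\le b$ for every pair. By (2),

$$B(\mathbf w,\mathbf X)\le b. \tag{5}$$

By (5), the rule with weights $\mathbf w$ and centered intercept has $|\beta|\le b$ throughout $\mathbf X$. By (4), its risk is at most $V$ throughout $\mathbf X$.

**(b)** A hardest segment has difficulty $V$, which is then finite by (3). By (a), a minimax affine rule for $\mathbf X$ exists, and every such rule has risk at most $V$ on the segment. Every such rule is thus minimax affine for the segment. By Lemma 2, the segment has only one minimax affine rule.

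**(c)** If $V=0$, every segment is hardest. Otherwise, for $0<v<V$, let

$$S_v=\{(\mathbf x_{-1},\mathbf x_1)\in\mathbf X\times\mathbf X:\ t\ge v\|(1,\mathbf u)\|_*\}.$$

This set is nonempty by (3), since exchanging the endpoints changes the sign of $t$. It is bounded, it is closed by continuity, and it is convex because $t$ and $\mathbf u$ are affine in the pair. The sets $S_v$ decrease as $v$ increases, so by (F3) they have a common point. By (3), that pair spans a segment of difficulty $V$. ∎

## 6 Discussion

### 6.1 Other Confidence Levels

For each $\alpha\in(1/2,1)$, the identity in Theorem 1(a) can fail, even on a rectangle in the plane. Let $\Phi$ be the standard normal distribution function, and choose $M>0$ with $\Phi(-M)<1-\alpha$. Take

$$\mathbf X=[-M,M]\times[-1,1],\qquad y=\theta_1+Z,\qquad L(\theta_1,\theta_2)=\theta_2 .$$

A rule with weight $w$ has absolute bias at least $1+M|w|$ somewhere in $\mathbf X$. If $w=0$, it needs half-length at least 1. If $w\neq0$, the interval $\hat L\pm1$ covers at that point with probability at most $\Phi(-M)<1-\alpha$. Hence $r(\mathbf X)\ge1$.

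On the other hand, $P(|1+kZ|\le1)\to1/2>1-\alpha$ as $k\downarrow0$. So we may fix $k\in(0,1/M]$ with $m(1,k)<1$. Given a segment, choose $w=\pm k$ with $wut\ge0$. Then

$$|t-wu|\le\max(|t|,k|u|)\le1,$$

so the centered rule has absolute bias at most 1 on the segment. As the normal density is symmetric and unimodal, $m(b,k)$ is nondecreasing in $|b|$. Every segment therefore has difficulty at most $m(1,k)<1$.

At the endpoints, Donoho's statement is true but degenerate. For $\alpha=1$, every rule has half-length zero. For $\alpha=0$, only constant rules have finite half-length, and the difficulty of a set is half the range of $L$ on it. Under the assumptions of (c), the same compactness argument gives a pair maximizing $t$, and the constant $\frac12(L(\mathbf x_1)+L(\mathbf x_{-1}))$ is minimax affine for both the segment and $\mathbf X$.

### 6.2 Optimal Recovery

Strict convexity was used only for uniqueness. Parts (a) and (c) therefore hold for any equivalent norm on $\mathcal E$ that is even in $b$.

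When the noise is deterministic with $\|\mathbf z\|\le\epsilon$, where $\epsilon>0$, the worst error of an affine rule at $\mathbf x$ is $|\beta(\mathbf x)|+\epsilon\|\mathbf w\|$. For this norm, (3) becomes $|t|/\max(1,\|\mathbf u\|/\epsilon)$. A segment with $\|\mathbf u\|>\epsilon$ can be shortened until $\|\mathbf u\|=\epsilon$ without changing this ratio, so part (a) gives the minimax affine error $\omega(2\epsilon)/2$. This recovers Donoho's Theorem 6. Thus the deterministic and the statistical problems differ only in the choice of norm.

## 7 Proofs

### 7.1 Proof of Lemma 1

Each $m$ is positively homogeneous, even in $b$, and positive away from the origin, with $m(b,0)=|b|$. We check two further properties.

- **(i)** $m(b,s)$ is strictly increasing in $s\ge0$.
- **(ii)** $m(b+b',s+s')\le m(b,s)+m(b',s')$, with equality only if one of $(b,s)$, $(b',s')$ is a nonnegative multiple of the other.

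*Squared error.* Both are properties of the Euclidean norm.

*Absolute error.* By the symmetry of $Z$, $m(b,s)=E\max(|b|,s|Z|)$, which gives (i). The inequality in (ii) is the triangle inequality in $L_1$. Equality requires that the affine functions $b+s\zeta$ and $b'+s'\zeta$ of $\zeta\in\mathbf R$ never have opposite signs, and then one is a nonnegative multiple of the other.

*Confidence statements.* For $s>0$, the value $m(b,s)$ is the unique root $\chi$ of

$$G(\chi,b,s):=\Phi\Big(\frac{\chi-b}{s}\Big)+\Phi\Big(\frac{\chi+b}{s}\Big)=2-\alpha,$$

and $G$ is strictly increasing in $\chi$. At the root each term exceeds $1-\alpha\ge1/2$, so both arguments of $\Phi$ are positive. Hence $m(b,s)>|b|=m(b,0)$. Also, increasing $s$ lowers $G$ there, and so raises the root. This proves (i).

For (ii), put $\chi=m(b,s)$ and $\chi'=m(b',s')$. If $s,s'>0$, then for either sign

$$\frac{\chi+\chi'\pm(b+b')}{s+s'}=\frac{s}{s+s'}\cdot\frac{\chi\pm b}{s}+\frac{s'}{s+s'}\cdot\frac{\chi'\pm b'}{s'} .$$

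Since $\Phi$ is strictly concave on $(0,\infty)$,

$$G(\chi+\chi',\,b+b',\,s+s')\ge2-\alpha, \tag{6}$$

strictly unless $(\chi,b)/s=(\chi',b')/s'$. If $s>0=s'$, then $\chi'=|b'|$, and $\chi+\chi'\pm(b+b')\ge\chi\pm b$. So (6) holds again, strictly unless $b'=0$. In both cases (6) gives (ii). The case $s'>0=s$ is symmetric, and $s=s'=0$ is the triangle inequality on $\mathbf R$.

*Conclusion.* For $e=(b,\mathbf w)$ and $e'=(b',\mathbf w')$, properties (i) and (ii) give

$$\|e+e'\|_m\le m\big(b+b',\,\sigma\|\mathbf w\|+\sigma\|\mathbf w'\|\big)\le\|e\|_m+\|e'\|_m ,$$

so $\|\cdot\|_m$ is a norm. Suppose that $\|e\|_m=\|e'\|_m$ and that equality holds throughout. Then (ii) forces $b=b'$ and $\|\mathbf w\|=\|\mathbf w'\|$, while (i) forces $\|\mathbf w+\mathbf w'\|=\|\mathbf w\|+\|\mathbf w'\|$. Thus $e=e'$, which proves strict convexity.

Being convex and even in $b$, the norm is nondecreasing in $|b|$. Finally, it lies between the maximum and the sum of $|b|$ and $\sigma\,m(0,1)\|\mathbf w\|$, so it is equivalent to the Hilbert norm. ∎

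### 7.2 Proof of Theorem 2

Aligning $\mathbf w$ with $\mathbf u$ in the definition of the dual norm gives $\|(1,\mathbf u)\|_*=\psi(\|\mathbf u\|)$, where

$$\psi(\tau)=\sup\{b+\tau s:\ s\ge0,\ m(b,\sigma s)\le1\}.$$

The supremum is over a bounded set, so $\psi$ is continuous. It is also positive and nondecreasing on $[0,\infty)$.

Apply Lemma 2 with $H=\mathbf R$ and $u=t=\tau$. It shows that the bounded normal mean problem has difficulty $r_0(\tau)=\tau/\psi(\tau)$. Consequently

$$\sup_{\epsilon>0}\frac{\omega(\epsilon)}{\epsilon}\,r_0(\epsilon/2)=\sup_{\epsilon>0}\ \sup_{\|\mathbf u\|\le\epsilon/2}\frac{|t|}{\psi(\epsilon/2)}=\sup_{\mathbf x_{-1},\mathbf x_1\in\mathbf X}\frac{|t|}{\psi(\|\mathbf u\|)}=r(\mathbf X),$$

the last step by (3) and Theorem 1(a). For the three criteria, $r_0$ is $\rho_A^{1/2}$, $\lambda_A$ and $\chi_{A,\alpha}$ respectively. ∎

## References

[1] Armstrong, T. B. and Kolesár, M. (2018) Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

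[2] Bakhvalov, N. S. (1971) On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* **11**, 4, 244–249.

[3] Donoho, D. L. (1989) Statistical estimation and optimal recovery. Technical Report 214, Department of Statistics, U. C. Berkeley. Published version: *Ann. Statist.* **22** (1994), 238–270.

[4] Donoho, D. L. and Liu, R. C. (1989) Hardest one-dimensional subproblems. Technical Report 178, Department of Statistics, U. C. Berkeley.

[5] Foucart, S. and Paouris, G. (2023) Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

[6] Ibragimov, I. A. and Has'minskii, R. Z. (1984) On nonparametric estimation of values of a linear functional in a Gaussian white noise (in Russian). *Teor. Veroyatnost. i Primenen.* **29**, 19–32.

[7] Juditsky, A. B. and Nemirovski, A. S. (2009) Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

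[8] Low, M. G. (1995) Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23**, 824–835.

[9] Lubin, M., Bienstock, D. and Vielma, J. P. (2016) Two-sided linear chance constraints and extensions. arXiv:1507.01995.

[10] Magaril-Il'yaev, G. G. and Osipenko, K. Yu. (1991) Optimal recovery of functionals based on inaccurate data. *Math. Notes* **50**, 1274–1279.

[11] Polyanskiy, Y. and Wu, Y. (2021) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[12] Rudin, W. (1991) *Functional Analysis*, 2nd ed. McGraw-Hill.

[13] Smolyak, S. A. (1965) On optimal restoration of functions and functionals of them (in Russian). Candidate's dissertation, Moscow State University.

[14] Sukharev, A. G. (1986) On the existence of optimal affine methods for approximating linear functionals. *J. Complexity* **2**, 317–322.
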